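# INVEX POLYNOMIALS AND THE NUMBER OF THEIR MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of isolated solutions of a polynomial program of degree at most $d$ which is cone-invex on all of $\mathbf R^n$. For fixed $n\ge2$ the largest possible number has order $d^{n-1}$, with an upper bound independent of the constraint cone. In the plane it lies between $d-8\sqrt d$ and $d+1$. The planar examples have no stationary points except nondegenerate global minima, and they show that Durfee's bound for the index of a polynomial gradient is asymptotically sharp. For $m$ inequalities which are invex with a common kernel, and $d\ge6$, the largest number of components of the feasible set has order $(md)^{n-1}$.

2020 *Mathematics subject classification*: 90C26, 14P25.

## 1. Introduction

Invex functions were introduced by Hanson [6], as a class for which the Kuhn-Tucker conditions imply optimality. Craven and Glover [3] proved that a real function is invex exactly when all its stationary points are global minima. They also gave a corresponding multiplier criterion for the program

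$$\text{Minimize } f_0(x)\quad\text{subject to } -g(x)\in S,$$

with $S$ a closed convex cone. These results recover part of convex programming, but not the connectedness of the solution set. Thoma, Shen and He [12] obtain connectedness under additional hypotheses. We ask how much of it follows from invexity alone, when the data are polynomials, as they are in most of the worked examples of [3].

Without constraints, this meets a problem of Durfee, Kronenfeld, Munson, Roy and Westby [5]. A polynomial of degree $d$ in two variables, with $k$ nondegenerate minima and no other stationary point, has a gradient of index $k$ on large circles. Durfee [4] bounded the index by $\max\{1,d-3\}$, and pointed out the gap between this bound and the known examples, whose index is about $d/3$. We know of no better earlier examples.

In this paper we

(a) construct invex polynomials of degree at most $d$ in two variables, with at least $d-8\sqrt d$ nondegenerate minima and no other stationary point, which closes that gap asymptotically;

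(b) show that, for fixed $n\ge2$ and $d\ge6$, the largest number of components of a set defined by $m$ jointly invex inequalities of degree at most $d$ in $\mathbf R^n$ has order $(md)^{n-1}$ (Theorem 1);

(c) use the multiplier criterion of [3] to bound the number of *bounded* components independently of the cone (Theorem 2).

The bound in (c) is sharp in order for each $n\ge2$, and sharp in its leading term for $n=2$ (Theorem 3).

## 2. Definitions and symbols

Throughout, $n\ge2$. Let $Y$ be a normed space, and let $K\subset Y$ be a closed convex cone with dual cone $K^*$. A *polynomial* $f:\mathbf R^n\to Y$ has its coefficients in $Y$. It is *$K$-invex* if, for all $x,u\in\mathbf R^n$, some $\eta(x,u)\in\mathbf R^n$ satisfies

$$f(x)-f(u)-f'(u)\eta(x,u)\in K. \tag{1}$$

*Invex* means $\mathbf R_+$-invex. Applying a multiplier to (1) gives

$$[\lambda\in K^*,\ \lambda f'(u)=0]\ \Rightarrow\ (\forall x)\ \lambda f(x)\ge\lambda f(u). \tag{2}$$

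By [3, Remark 3], the validity of (2) for all $u$ is equivalent to $K$-invexity when $K=\mathbf R^m_+$.

The *level sets* of $f$ are the sets $\{x: b-f(x)\in K\}$, for $b\in Y$. The program

$$(P)\qquad \underset{x\in\mathbf R^n}{\text{Minimize}}\ f_0(x)\quad\text{subject to } -g(x)\in S$$

is a *cone-invex program of degree at most $d$* if $f=(f_0,g)$ is an $(\mathbf R_+\times S)$-invex polynomial of degree at most $d$. Its set of optimal solutions, if nonempty, is a level set of $f$.

*Component* means connected component. The sum of the Betti numbers of a semialgebraic set $Z$ is denoted by $\beta(Z)$; it is at least the number of components. Three standard results will be used.

**(A)** *Semialgebraic triviality* [1, Chapter 9]. If $Z$ is closed and semialgebraic, the inclusion $Z\cap\{|x|\le R\}\subset Z$ is a homotopy equivalence for large $R$. If $\varphi$ is a continuous semialgebraic function on a closed ball, the inclusion $\{\varphi\le0\}\subset\{\varphi\le\delta\}$ is a homotopy equivalence for small $\delta>0$.

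**(B)** *Morse theory with inequality constraints* [7, Chapter 3]. Let $M$ be defined by finitely many smooth inequalities, whose active gradients are everywhere linearly independent. Let a smooth objective have compact lower level sets $M^t$ in $M$. A Kuhn-Tucker point is *nondegenerate* if all active constraints have positive multipliers and the Hessian of the Lagrangean is nonsingular on their common tangent space. Its *index* is the number of negative eigenvalues on that space. Suppose that no Kuhn-Tucker point has value $t_0$ or $t_1$, and that those with values in $(t_0,t_1)$ are nondegenerate. Then $M^{t_1}$ has the homotopy type of $M^{t_0}$ with one $q$-cell attached for each such point of index $q$.

**(C)** *The two-homogeneous Bézout theorem* [10]. Consider $n+j$ polynomial equations on $\mathbf C^n\times\mathbf C^j$, of bidegrees at most $(a_i,b_i)$. The number of nonsingular solutions is at most the coefficient of $z^nw^j$ in $\prod_i(a_iz+b_iw)$.

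## 3. Classes of invex polynomials

**(I)** For integers $r,s\ge1$, let

$$A(\tau)=\prod_{i=1}^r(\tau-i),\qquad D(\tau)=\tau A(\tau)^2,\qquad p(x)=\prod_{j=1}^s(x-j).$$

Let $\Delta$ be the least positive stationary value of $D$, and let $C=4(r+1)/\Delta$. For $\varepsilon,\theta\in(0,1)$, write

$$v=\varepsilon^{-2}p(x)^2,\qquad \mu=\theta x^2,\qquad \tau=p(x)^2y^2+\mu,$$

and define

$$f(x,y)=(1+C\varepsilon^5v)D(\tau)+\varepsilon^5(v-1)^2\bigl(\tau+v\,p(x)^2y^2\bigr). \tag{3}$$

*The polynomial $f$ is nonnegative and has degree $4(r+1)(s+1)-2$. If $\varepsilon$, and then $\theta$, are chosen small enough, it has exactly $4rs+1$ stationary points, and each is a zero with positive definite Hessian. In particular, $f$ is invex.*

PROOF. Both terms of (3) are nonnegative, since $\tau\ge0$. The first has degree $2s+(2r+1)(2s+2)=4(r+1)(s+1)-2$, and the second has the smaller degree $8s+2$.

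We first fix four constants, which depend only on $r$ and $s$.

- Let $\tau_0\in(0,1)$ be the least root of $D'$. The roots of $D'$ are $1,\dots,r$ and one point in each of $(0,1),\dots,(r-1,r)$. Thus $D'>0$ on $[0,\tau_0)$ and on $(r,\infty)$.
- Let $\Lambda=\max_{[0,r]}|D'|$. Then $D'\ge-\Lambda$ on $[0,\infty)$.
- Choose $\kappa>0$ such that $|D'|\ge\kappa D$ on the compact set $\{\tau\in[0,r]:D(\tau)\le\Delta/2\}$. This is possible because $|D'/D|$ tends to infinity at the zeros of $D$, and does not vanish elsewhere on this set.
- Choose $\rho\in(0,1)$ such that $|p(x)|\le\rho$ implies $0<x<s+1$ and $|p(x)|<|p'(x)|$. This is possible because the roots of $p$ are simple.

Regarding $\tau$ as an independent variable, set

$$G(x,\tau)=(1+C\varepsilon^5v)D(\tau)+\varepsilon^5(v-1)^2\bigl((v+1)\tau-v\mu\bigr).$$

Then $f(x,y)=G(x,p^2y^2+\mu)$, and so

$$f_y=2p^2y\,G_\tau,\qquad f_x=G_x+(2pp'y^2+\mu')G_\tau. \tag{4}$$

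Let $(x,y)$ be a stationary point of $f$.

*Case 1: $p(x)y\ne0$.* By (4), $G_\tau=G_x=0$. Explicitly,

$$(1+C\varepsilon^5v)D'(\tau)+\varepsilon^5(v-1)^2(v+1)=0, \tag{5}$$

$$v'\bigl[CD(\tau)+(v-1)(3v+1)\tau-(v-1)(3v-1)\mu\bigr]=v(v-1)^2\mu'. \tag{6}$$

From (5), $D'(\tau)\le0$, so $\tau_0\le\tau\le r$.

Suppose that $|p(x)|>\rho$. For small $\varepsilon$ we then have $v>\rho^2\varepsilon^{-2}\ge2$, whence $(v-1)^2(v+1)\ge v^3/4$. Now (5) gives

$$\tfrac14\le\Lambda(\varepsilon^{-5}v^{-3}+Cv^{-2})\le\Lambda(\varepsilon\rho^{-6}+C\varepsilon^4\rho^{-4}),$$

which is false for small $\varepsilon$. Hence $0<|p(x)|\le\rho$. It follows that $0<x<s+1$, that $v'\ne0$, and that $|v/v'|=|p/(2p')|\le\frac12$.

Take $\theta$ so small that $\mu\le\tau_0/4$ and $|\mu'|\le\tau_0/2$ on $[0,s+1]$. Dividing (6) by $v'$ gives

$$CD(\tau)=(1-v)(3v+1)\xi,\qquad \xi=\tau-\frac{3v-1}{3v+1}\,\mu-\frac{v-1}{3v+1}\,\frac{v}{v'}\,\mu'. \tag{7}$$

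Here $|\xi-\tau|\le\tau_0/2$, so $\tau_0/2\le\xi\le r+1$. Since $D(\tau)\ge0$, (7) forces $v\le1$.

Suppose that $v<1$. As $(1-v)(3v+1)\le4/3$, (7) gives $D(\tau)\le\Delta/3$. Using (7) on the left and (5) on the right, we obtain

$$\frac{\kappa\tau_0}{2C}(1-v)\le\kappa D(\tau)\le|D'(\tau)|\le\varepsilon^5(1-v)^2(1+v)\le\varepsilon^5(1-v).$$

This is false for small $\varepsilon$. So $v=1$. Then $D(\tau)=0$ by (7), and $f(x,y)=0$.

*Case 2: $p(x)y=0$.* Now $\tau=\mu$, and (4) gives $f_x=\psi'(x)$, where

$$\psi(x)=G(x,\mu(x))=(1+C\varepsilon^5v)D(\mu)+\varepsilon^5(v-1)^2\mu .$$

We show that $x\psi'(x)>0$ for every $x\ne0$. Write $\psi=\theta x^2h$, with

$$h=(1+C\varepsilon^3p^2)A(\mu)^2+\varepsilon(p^2-\varepsilon^2)^2.$$

As $(\varepsilon,\theta)\to0$, the function $2h+xh'$ tends uniformly on $[0,s+1]$ to $2A(0)^2>0$. For small $\varepsilon$ and $\theta$, therefore, $\psi'=\theta x(2h+xh')>0$ on $(0,s+1]$.

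Every restriction so far bounds $\varepsilon$ or $\theta$ by a constant depending only on $r$ and $s$. Fix such an $\varepsilon<\rho$, so small that $p^2=\varepsilon^2$ has $2s$ simple real roots.

If $x<0$ or $x>s+1$, then $v>1$, $xv'>0$ and $x\mu'>0$. Also

$$\psi'=\varepsilon^5\bigl[CD(\mu)+2(v-1)\mu\bigr]v'+\bigl[(1+C\varepsilon^5v)D'(\mu)+\varepsilon^5(v-1)^2\bigr]\mu'.$$

The first bracket is positive. The second is positive outside the compact set

$$\{x:\varepsilon^5(v-1)^2\le\Lambda(1+C\varepsilon^5v)\}, \tag{8}$$

which does not depend on $\theta$. Decrease $\theta$ until $\mu\le\tau_0$ on (8). The second bracket is then nonnegative there too, and so $x\psi'(x)>0$.

Thus $x=0$ in Case 2. Since $p(0)\ne0$, also $y=0$, and again $f(x,y)=0$.

The stationary points of $f$ are therefore exactly its zeros. These are the origin and the points where $v=1$ and $\tau\in\{1,\dots,r\}$. Each of the $2s$ roots of $v=1$ has $\mu<1$, so it gives $2r$ values of $y$, all nonzero. There are $4rs+1$ zeros in all.

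Near the origin, $f$ is at least a positive multiple of $x^2+y^2$. Near any other zero, $v-1$ and $A(\tau)$ are local coordinates, and (3) is a combination of their squares with positive coefficients. So every zero has a positive definite Hessian. ∎

REMARK 1. Sending saddle points to infinity is the idea behind the examples in [4] and [5], and the familiar sextic $(x^2-1)^2+(x^2y-x-1)^2$. In (3), the substitution $t=p(x)y$ deletes the saddles lying on the $s$ lines $p=0$. The gain in degree comes from placing a full row of minima on *each* side of every such line. The term containing $v\,p^2y^2$ prevents saddles from forming between consecutive pairs of rows.

**(II)** Let $T$ be the Chebyshev polynomial of degree $r\ge1$. It has $r$ simple real roots, and every stationary value of $T^2$ is $0$ or $1$. For $x\in\mathbf R^{n-1}$, put

$$W(x)=\sum_{i=1}^{n-1}T(x_i)^2,\qquad Q(x)=\prod_{j=1}^{n-1}(W(x)-j).$$

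Choose $c$ so that $T(z)T'(z)+z+c\ne0$ at the finitely many $z$ with $T(z)^2\in\{0,1,\dots,n-1\}$. *Then*

$$f(x,y)=W(x)+\bigl(Q(x)^2y-x_1-c\bigr)^2$$

*is an invex polynomial on $\mathbf R^n$ of degree $8r(n-1)+2$. It has exactly $r^{n-1}$ stationary points, all nondegenerate minima.*

PROOF. Let $(x,y)$ be stationary, and write $H=Q^2y-x_1-c$. Suppose that $Q(x)=0$. For $i\ge2$ we then have $(T^2)'(x_i)=f_{x_i}=0$, so $T(x_i)^2\in\{0,1\}$. Since $W(x)\in\{1,\dots,n-1\}$, the number $T(x_1)^2$ is an integer in $[0,n-1]$. But then

$$f_{x_1}=2\bigl(T(x_1)T'(x_1)+x_1+c\bigr)\ne0,$$

a contradiction.

So $Q(x)\ne0$, and $f_y=0$ gives $H=0$. Hence $\nabla W(x)=0$ and $W(x)\in\{0,\dots,n-1\}$. As $Q(x)\neq0$, this forces $W(x)=0$, and so $f(x,y)=0$. Each of the $r^{n-1}$ zeros of $W$ determines one value of $y$. At the resulting point, $T(x_1),\dots,T(x_{n-1}),H$ are local coordinates, and $f$ is the sum of their squares. ∎

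REMARK 2. Sontag [11] realizes any prescribed finite set as the set of local minima of a polynomial with no other stationary point. In (II) the set is special, which keeps the degree low.

**(III)** Let $\ell_{jl}$ $(1\le j\le m,\ 1\le l\le r)$ be affine functions defining $mr$ hyperplanes in general position in $\mathbf R^{n-1}$, with $\ell_{11}(0)=0$. For $\delta>0$ and $(x,y)\in\mathbf R\times\mathbf R^{n-1}$, let

$$\phi_j=\delta-\prod_{l=1}^r\ell_{jl}^2,\qquad g_j(x,y)=x+\phi_j(x^2y).$$

*Then $g=(g_1,\dots,g_m)$ is $\mathbf R^m_+$-invex, of degree $6r$. For small $\delta$, the set $E=\{g\le0\}$ has at least $\sum_{i=0}^{n-1}\binom{mr}{i}$ components.*

PROOF. At $u=(x,y)$, let $w=(1,-2y/x)$ if $x\ne0$, and $w=(1,0)$ if $x=0$. The derivative of $x^2y$ in the direction $w$ vanishes, so $g_j'(u)w=1$ for every $j$. Hence (1) holds with

$$\eta(z,u)=\min_j\bigl(g_j(z)-g_j(u)\bigr)\,w.$$

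Since $g_1(0,y)=\delta>0$, the set $E\cap\{x>0\}$ is open and closed in $E$. The map $(x,y)\mapsto x^2y$ carries it continuously onto $\{\max_j\phi_j<0\}$. That set misses the hyperplanes, and for small $\delta$ it meets each of the $\sum_{i\le n-1}\binom{mr}{i}$ cells of their complement. ∎

REMARK 3. These functions belong to class (V) of [3]. They are modelled on Broughton's polynomial $x+x^2y$ [2].

## 4. Finitely many constraints

Within a ball, the level sets of an invex function can change their topology, above the minimum, only at the boundary. The following lemma counts these changes.

LEMMA. *Let $B\subset\mathbf R^n$ be a closed ball, let $h_1,\dots,h_m$ be real polynomials of degree at most $d$, and put $\varphi=\max_ih_i$ and $Z=\{x\in B:\varphi(x)\le0\}$. Assume that*

$$(\forall u\in B\setminus Z)\qquad 0\notin\operatorname{conv}\{\nabla h_i(u):h_i(u)=\varphi(u)\}. \tag{9}$$

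(a) *Then $\beta(Z)\le1+2d^{n-1}\sum_{j=1}^{n-1}\binom nj\binom mj$.*

(b) *If $n=2$, $m=1$, and the derivative of $h_1$ along $\partial B$ has at most $2e$ zeros, counted with multiplicity, then $\beta(Z)\le e+1$.*

PROOF. We may assume that $Z\neq\varnothing$ and $B=\{|x|\le R\}$. By (A), choose $\delta>0$ so that the inclusion $Z\subset\{x\in B:\varphi\le4\delta\}$ is a homotopy equivalence. Let

$$\tilde h_i(x)=h_i(x)+a_i+c\cdot x,\qquad \tilde\varphi=\max_i\tilde h_i.$$

For small $(a,c)$ we have $|\tilde\varphi-\varphi|<\delta$ on $B$. Moreover, the condition in (9) then holds for the $\tilde h_i$ at every point of $B$ where $\tilde\varphi\ge2\delta$. Otherwise a limit of offending points and weights, as $(a,c)\to0$, would contradict (9).

For a nonempty set $I$ of $j$ indices, let $\Sigma_I$ be the subset of $\partial B$ on which the functions $h_i+a_i$ $(i\in I)$ coincide. By Sard's theorem, choose $a$ so that the $j-1$ equations expressing this coincidence have independent gradients at their solutions, both with and without the equation $|x|^2=R^2$. Then $\Sigma_I$ is empty or a compact manifold of dimension $n-j$. Also, for every $c$, the active gradients are independent at each point of

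$$M=\{(x,t):|x|^2\le R^2,\ \tilde h_i(x)\le t\ \ (1\le i\le m)\}.$$

For almost every $c$, the common restriction to $\Sigma_I$ of the $\tilde h_i$ $(i\in I)$ is a Morse function. For almost every $c$, it also has no critical point on $\Sigma_J$ when $J\supsetneq I$. Indeed, such a point $x$ requires $c+\nabla h_i(x)$ to be normal to $\Sigma_I$, and these $c$ form a smooth image of a manifold of dimension $(n-|J|)+j<n$. Fix a small $c$ with both properties for all $I$.

Consider minimizing $t$ over $M$. At a Kuhn-Tucker point with $t\ge2\delta$ and active index set $I$, we have

$$\sum_{i\in I}\lambda_i\nabla\tilde h_i(x)+2\sigma x=0,\qquad\sum_{i\in I}\lambda_i=1,\qquad\lambda_i,\sigma\ge0.$$

The perturbed form of (9) gives $\sigma>0$, so $x\in\Sigma_I$. By the choice of $c$, every $\lambda_i$ is positive and the point is nondegenerate. Its index is its Morse index on $\Sigma_I$, which can be positive only when $j\le n-1$.

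Choose $t_0\in(2\delta,3\delta)$ which is not the value of a Kuhn-Tucker point, and choose $t_1>t_0$ exceeding $\max_B\tilde\varphi$. The set $M^t$ is homotopy equivalent to $\{x\in B:\tilde\varphi\le t\}$, so $M^{t_1}$ is contractible. Within $B$,

$$Z\subset\{\tilde\varphi\le t_0\}\subset\{\varphi\le4\delta\},$$

and therefore $\beta(Z)\le\beta(M^{t_0})$. Let $c_q$ count the Kuhn-Tucker points of index $q$ above the level $t_0$. By (B) and the exact homology sequence, the $q$-th reduced Betti number of $M^{t_0}$ is at most $c_{q+1}$. Hence

$$\beta(Z)\le1+\sum_{q\ge1}c_q. \tag{10}$$

The critical points on $\Sigma_I$ give nonsingular solutions of a Lagrange system in $x$ and $j$ multipliers. It has $n$ equations of bidegree at most $(d,1)$, $j-1$ of bidegree at most $(d,0)$, and one of bidegree $(2,0)$. By (C), there are at most $2\binom njd^{n-1}$ such points. Summing over the sets $I$ with $j\le n-1$ proves (a).

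In case (b), Rouché's theorem shows that, for small $c$, the function $\tilde h_1$ has at most $2e$ critical points on the circle. At most $e$ of them are local maxima, so (10) gives (b). ∎

THEOREM 1. *Let $g:\mathbf R^n\to\mathbf R^m$ be an $\mathbf R^m_+$-invex polynomial of degree at most $d$, where $d\ge1$, and let $E=\{x:g(x)\le0\}$. Then*

$$\beta(E)\le2^{n+1}(md)^{n-1}.$$

*For every $m\ge1$ and $d\ge6$, there is such a $g$ for which $E$ has at least $\sum_{i=0}^{n-1}\binom{m\lfloor d/6\rfloor}{i}$ components.*

PROOF. Let $z\in E$ and $u\notin E$. If $g_i(u)=\max_jg_j(u)$, then (1) gives

$$g_i'(u)\eta(z,u)\le g_i(z)-g_i(u)<0.$$

So (9) holds on every ball. By (A) and the Lemma, $\beta(E)\le1+2(2^n-2)(md)^{n-1}$. The examples are those of class (III). ∎

REMARK 4. Without invexity, the order of $\beta(E)$ can be $(md)^n$, which is the order of Milnor's bound [9]. For fixed $n$, a common kernel thus lowers the exponent by exactly one.

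## 5. Arbitrary cones

The dependence on $m$ in Theorem 1 is due entirely to unbounded components. The next result needs only the multiplier condition (2), and none of the closedness hypotheses used in [3].

THEOREM 2. *Let $K$ be a closed convex cone in a normed space $Y$. Let $f:\mathbf R^n\to Y$ be a polynomial of degree at most $d$ which satisfies (2) at every $u$. Then each level set of $f$ has at most $1+2n(2d)^{n-1}$ bounded components. If $n=2$, it has at most $d+1$.*

PROOF. Let $Z=\{x:b-f(x)\in K\}$ have $k\ge1$ distinct bounded components. The real polynomials $\lambda(f-b)$, for $\lambda\in K^*$, form a convex cone $\mathcal C$. By the separation theorem, $Z$ is the set where all of them are nonpositive.

Choose $F_1,\dots,F_N\in\mathcal C$ forming a basis of the span of $\mathcal C$. Put $F=(F_1,\dots,F_N)$ and

$$\Gamma=\{\gamma\in\mathbf R^N:\gamma\cdot F\in\mathcal C\},\qquad \Pi=\{w\in\mathbf R^N:(\forall\gamma\in\Gamma)\ \gamma\cdot w\le0\}.$$

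Then $\Gamma$ is a convex cone containing $\mathbf R^N_+$, and $Z=F^{-1}(\Pi)$. By (2), every stationary point of $\gamma\cdot F$, for $\gamma\in\Gamma$, is a global minimum.

A compact component of a locally compact Hausdorff space has arbitrarily small compact open neighborhoods. Hence there are disjoint bounded open sets $U_1,\dots,U_k\subset\mathbf R^n$, each meeting $Z$, whose boundaries miss $Z$. For $\varepsilon>0$, let

$$q(w)=\operatorname{dist}(w,\Pi)^2+\varepsilon\sum_{l=1}^Ne^{w_l}.$$

This function is strictly convex and continuously differentiable. The gradient of its first term lies in the polar cone of $\Pi$, which is $\overline\Gamma$. So $\nabla q(w)\in\operatorname{int}\Gamma$ for every $w$.

For small $\varepsilon$, the minimum of $q\circ F$ on $\overline{U_i}$ is less than its minimum on $\partial U_i$. Let it be attained at $z_i\in U_i$, and set $\gamma_i=\nabla q(F(z_i))$. Then $z_i$ is stationary for $\gamma_i\cdot F$, so $\gamma_i\cdot(F(x)-F(z_i))\ge0$ for all $x$. By strict convexity,

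$$F(x)\ne F(z_i)\ \Rightarrow\ q(F(x))>q(F(z_i)).$$

Consequently all the $F(z_i)$ equal one vector $w^*$, and all the $\gamma_i$ equal one vector $\gamma\in\operatorname{int}\Gamma$. The fiber $Z^*=F^{-1}(w^*)$ meets every $U_i$ and misses every $\partial U_i$.

Let $B$ be a closed ball containing all the $\overline{U_i}$ in its interior. Then $Z^*\cap B$ has at least $k$ components. For $\sigma>0$, the polynomial

$$h=\gamma\cdot(F-w^*)+\sigma|F-w^*|^2$$

is nonnegative, has degree at most $2d$, and vanishes exactly on $Z^*$. Take $\sigma$ so small that $\gamma_u=\gamma+2\sigma(F(u)-w^*)\in\Gamma$ for all $u\in B$. If $u\in B$ and $\nabla h(u)=0$, then $u$ is stationary for $\gamma_u\cdot F$. Comparing $u$ with $z_1$ gives

$$0\ge\gamma_u\cdot(F(u)-w^*)\ge h(u).$$

So $h$ satisfies (9), and part (a) of the Lemma gives $k\le1+2n(2d)^{n-1}$.

Now let $n=2$, and suppose first that $\gamma\cdot F$ is not constant. Choose $B$ so that $\gamma\cdot F$ is not constant on $\partial B$. Its derivative along $\partial B$ is then a nonzero trigonometric polynomial of degree at most $d$, and has at most $2d$ zeros with multiplicity. By Rouché's theorem, the same bound holds for the derivative of $h$ when $\sigma$ is small. Part (b) of the Lemma gives $k\le d+1$.

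Suppose instead that $\gamma\cdot F$ is constant. For each $\nu\in\mathbf R^N$, both $\gamma\pm t\nu$ lie in $\Gamma$ for small $t>0$. A stationary point of $\nu\cdot F$ is therefore both a global minimum and a global maximum. So each $\nu\cdot F$ is constant or has no stationary point.

Since $Z^*$ has a bounded component, some coordinate of $F$, say $F_1$, is not constant. The curve $\{F_1=w_1^*\}$ contains $Z^*$ and is nonsingular. It has no closed branch, since such a branch would enclose a stationary point. Each branch thus meets a large circle at least twice, so by Bézout's theorem there are at most $d$ branches.

The set $Z^*$ is not the whole curve, so some other coordinate, say $F_2$, is not an affine function of $F_1$. Then $\nabla F_2-\alpha\nabla F_1$ vanishes nowhere, for every real $\alpha$. Hence $F_2$ is strictly monotone on each branch, and $Z^*$ has at most $d$ points. Thus $k\le d$. ∎

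Denote by $N_n(d)$ the largest number of bounded components of the solution set of $(P)$, over all cone-invex programs of degree at most $d$ in $n$ variables and all cones $S$.

THEOREM 3. *For $d\ge2$,*

$$d-8\sqrt d\ \le\ N_2(d)\ \le\ d+1,$$

*and, for every $n\ge2$,*

$$\left\lfloor\frac{d-2}{8(n-1)}\right\rfloor^{n-1}\ \le\ N_n(d)\ \le\ 1+2n(2d)^{n-1}.$$

*The lower bounds hold already for unconstrained programs whose stationary points are finitely many nondegenerate global minima.*

PROOF. The upper bounds follow from Theorem 2, and the second lower bound from class (II). The first lower bound is trivial for $d\le64$. For $d>64$, take class (I) with $r=s=\lfloor\sqrt d/2\rfloor-1$. Its degree is $4(r+1)^2-2\le d$, and its number of minima is

$$4r^2+1>(\sqrt d-4)^2>d-8\sqrt d. \qquad ∎$$

REMARK 5. Let $i(d)$ be the largest index of $\nabla f$ on a large circle, over real polynomials $f(x,y)$ of degree at most $d$ with finitely many stationary points. Each nondegenerate minimum contributes $1$ to this index. Theorem 3 and Durfee's theorem [4] therefore give

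$$d-8\sqrt d\le i(d)\le\max\{1,d-3\}.$$

Hence $i(d)/d\to1$, and the limit is unchanged if $f$ is required to be invex.

REMARK 6. For unconstrained programs with finitely many stationary points, an upper bound of order $d^{n-1}$ also follows from the index estimates of Khovanskii [8]. Theorem 2 allows constraints, including semidefinite and semi-infinite ones, and solution sets of any dimension. We have not determined the true size of $d-N_2(d)$, or the leading constant of $N_n(d)$ for $n\ge3$.

## 6. Examples

(i) Take $r=s=1$ in class (I). Then $\tau_0=1/3$, $\Delta=4/27$, $C=54$ and $\Lambda=1$, and we may take $\kappa=2$ and $\rho=1/2$. The choice $\varepsilon=\theta=10^{-3}$ meets every restriction in the proof, the set (8) being contained in $[-7,7]$. With $p=x-1$ and $\tau=p^2y^2+\varepsilon x^2$, we obtain

$$f=(1+54\varepsilon^3p^2)\,\tau(\tau-1)^2+\varepsilon(p^2-\varepsilon^2)^2(\tau+\varepsilon^{-2}p^4y^2).$$

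This invex polynomial has degree $14$. Its five stationary points are the origin and the four points with $x=1\pm\varepsilon$ and $y=\pm\varepsilon^{-1}\sqrt{1-\varepsilon x^2}$. With $r=s=9$, class (I) gives $325$ minima in degree $398$.

(ii) Theorems 2 and 3 of [3] concern invexity at a given optimal point. That weaker property does not suffice for our upper bounds. If $T$ is the Chebyshev polynomial of degree $r$, then $\sum_{i=1}^nT(x_i)^2$ has degree $2r$ and $r^n$ isolated global minima. At each of them it satisfies (1), for all $x$, with $\eta=0$.

(iii) Nor is it enough for the constraints to be invex with separate kernels. Let $T$ now have degree $d\ge2$, and take the four constraints

$$\pm(y-2T(x))\le0,\qquad\pm(x-2T(y))\le0.$$

None of these functions has a stationary point, so each is invex. The function $2T$ maps each of $d$ disjoint closed subintervals of $(-1,1)$ onto $[-1,1]$, so its second iterate has $d^2$ real fixed points. The feasible set therefore consists of $d^2$ points. With a common kernel, Theorem 2 would allow at most $d+1$.

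## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[2] S. A. Broughton, 'Milnor numbers and the topology of polynomial hypersurfaces', *Invent. Math.* **92** (1988), 217–241.

[3] B. D. Craven and B. M. Glover, 'Invex functions and duality', *J. Austral. Math. Soc. Ser. A* **39** (1985), 1–20.

[4] A. H. Durfee, 'The index of grad $f(x,y)$', *Topology* **37** (1998), 1339–1361.

[5] A. Durfee, N. Kronenfeld, H. Munson, J. Roy and I. Westby, 'Counting critical points of real polynomials in two variables', *Amer. Math. Monthly* **100** (1993), 255–271.

[6] M. A. Hanson, 'On sufficiency of the Kuhn-Tucker conditions', *J. Math. Anal. Appl.* **80** (1981), 545–550.

[7] H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear optimization in finite dimensions* (Kluwer, Dordrecht, 2000).

[8] A. G. Khovanskii, 'Index of a polynomial vector field', *Funct. Anal. Appl.* **13** (1979), 38–45.

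[9] J. Milnor, 'On the Betti numbers of real varieties', *Proc. Amer. Math. Soc.* **15** (1964), 275–280.

[10] A. Morgan and A. Sommese, 'A homotopy for solving general polynomial systems that respects $m$-homogeneous structures', *Appl. Math. Comput.* **24** (1987), 101–113.

[11] E. D. Sontag, 'A remark about polynomials with specified local minima and no other critical points', arXiv:1302.0759 (2013).

[12] V. Thoma, Z. Shen and N. He, 'On the connectedness of sublevel sets in invex optimization', arXiv:2604.12045 (2026).
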